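# The price of minimizing variance: sharp bounds on the large risks of long-only portfolios of nonnegatively correlated Weibull assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sornette, Simonetti and Andersen showed that, for independent assets with modified Weibull returns, the portfolio of least variance generally fails to minimize the large risks. This paper determines how severe the failure can be for correlated assets. The returns are symmetric, have a common Weibull exponent $c=2/q$, and are coupled by a Gaussian copula with nonnegative correlations. Portfolios are long-only.

For $c<1$ we find the largest possible ratio of the Value-at-Risk of the minimum-variance portfolio to the optimal Value-at-Risk, with its exact leading constant. The result holds as the number $N$ of assets and the Gaussian quantile $t$ of the confidence level tend to infinity at any relative speed. For $c=2/3$ the ratio is asymptotic to $\frac35N^{2/3}$ when $N\ll t^3$ and to $t^2/5$ when $N\gg t^3$, whereas independent assets give at most order $\sqrt N$. We obtain the order of magnitude for all $0<c\le2$, $N\ge2$ and $t\ge1$.

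The main tool is a variational formula for the Value-at-Risk, in which each asset may have its own exponent in a fixed compact subset of $(0,1)$. Its relative error decays as a power of $t$, uniformly in $N$, in the nonnegative weights and in the nonnegative correlations. For arbitrary signs the formula holds with an additive error.

## 1 Introduction

An investor who minimizes variance is often concerned with something else, namely the size of rare losses. For centered Gaussian returns the two aims coincide. For fat-tailed returns they do not, and one would like to know what is lost by pursuing the first in place of the second.

Sornette, Simonetti and Andersen [1999] studied this question in a model where each return is a signed power of a Gaussian variable. Their main conclusion is that minimizing the variance can increase the large risks, measured by the normalized cumulants or by the scale of the tail. They derive it for independent assets with a common exponent; see also [Andersen and Sornette, 2001]. For correlated assets they give diagrammatic expressions for the cumulants. They do not solve the corresponding optimization problem, and they leave open the case of correlated assets with different exponents.

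Much is now known about the extreme tail of a *fixed* portfolio. Malevergne and Sornette [2004] treat independent assets, comonotonic assets, and Gaussian copulas with $c>1$. Hashorva, Korshunov and Piterbarg [2015] give tail expansions for homogeneous functions of a Gaussian vector under smoothness and nondegeneracy conditions. These results are not uniform in the market. They do not say at which confidence level the extreme tail of a large portfolio becomes relevant.

For many independent summands, the passage from Gaussian behavior to a single large jump goes back to Nagaev [1969]; see [Gantert et al., 2014; Brosset et al., 2020] and, for independent vectors, [Gantert et al., 2026]. For powers of stationary Gaussian processes, Smith [2022] and Valov and Meerson [2025] describe the passage by physical arguments that combine an optimal shift with a Gaussian fluctuation. Estimates uniform in the covariance are available for polynomials [Latała, 2006; Adamczak and Wolff, 2015], but only up to multiplicative constants.

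We prove a formula of the "shift plus fluctuation" type that is asymptotically exact for $c<1$, uniformly over long-only portfolios and all nonnegative correlation matrices (Theorem 1). It requires no stationarity, no decay of correlations and no restriction on the number of assets, and it allows different exponents. We then use it to compute the worst-case price of minimizing variance for a common exponent (Theorem 2). To our knowledge neither result was known. The idea of reducing a rare event to a family of shifts of low complexity comes from nonlinear large deviations [Chatterjee and Dembo, 2016; Eldan, 2018], and Eldan also uses stochastic control for this purpose. In the present problem shifts alone give the wrong constant, and a second, Gaussian, term has to be retained.

Section 2 sets up the model. Section 3 describes the Value-at-Risk of a given portfolio. Section 4 compares the minimum-variance portfolio with its competitors, and Section 5 concludes. The longer proofs are in Appendices A to D.

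## 2 Weibull returns as functions of a Gaussian vector

### 2.1 The model

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and let $a_1,\dots,a_N$ be unit vectors. For $x\in\mathbb R^d$ we write
$$x_i=\langle a_i,x\rangle .$$
The variables $Z_i$ are then standard normal, with correlations $R_{ij}=\langle a_i,a_j\rangle$. Every correlation matrix arises in this way. The returns are
$$X_i=\chi_i\,\phi_i(Z_i),\qquad \phi_i(y)=\operatorname{sign}(y)|y|^{q_i},\qquad \chi_i>0,\quad q_i\ge1 .$$
Up to the normalization of the scales $\chi_i$, this is the model of [Sornette et al., 1999], with exponents $c_i=2/q_i$.

A portfolio with weights $w_i$, $\sum w_i=1$, has exposures $b_i=w_i\chi_i$. Its return is $S=S(Z)$, where
$$S(z)=\sum_i b_i\phi_i(z_i).$$
Let $\sigma$ be the standard deviation of $S$ and $\Phi$ the normal distribution function. Since $S$ is symmetric, its Value-at-Risk at confidence level $\Phi(t)$ is
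$$\mathrm{VaR}_t(S)=\inf\{x:\ \mathbb P(S>x)\le\Phi(-t)\}.$$

We call a market *positive* if all $R_{ij}\ge0$. A *positive portfolio* is a long-only portfolio in a positive market. Unless stated otherwise, $C$ denotes a constant that depends only on the bounds imposed on the exponents, and $\asymp$ means equality up to such constants.

### 2.2 A single asset

We drop the index $i$ and let $G$ be a standard normal variable. Put
$$m=\mathbb E|G|^{q+1}=\mathbb E\phi'(G)\ge1,\qquad \mu^2=\mathbb E|G|^{2q},\qquad \nu^2=\mu^2-m^2 .$$
Expand $\phi=\sum_{k\text{ odd}}\hat\phi_k\mathrm{He}_k$ in orthonormal Hermite polynomials. If two standard normal variables are jointly Gaussian with correlation $u$, their images under $\phi$ have covariance
$$K(u)=\sum_k\hat\phi_k^2u^k=m^2u+K_\perp(u).$$
Here $0\le K_\perp(u)\le\nu^2u^3$ on $[0,1]$, and
$$K(1)=\mu^2,\qquad K'(1)=\mathbb E\phi'(G)^2=\frac{q^2\mu^2}{2q-1}. \tag{1}$$
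By Jensen's inequality, a power series $P$ with nonnegative coefficients satisfies
$$P'(1)\le qP(1)\quad\Longrightarrow\quad P(u)\ge P(1)u^q\quad(0\le u\le1). \tag{2}$$

We also use two elementary inequalities:
$$\phi(x+y)+\phi(x-y)\ge2x\max(x,|y|)^{q-1}\qquad(x\ge0), \tag{3}$$
$$|\phi(y+x)-\phi(y)|\le(1+\delta)|x|^q+C_\delta|x||y|^{q-1}\qquad(\delta>0). \tag{4}$$
For $x\ge|y|$, (3) follows from convexity. For $x<|y|$ it follows from $A^q-B^q\ge(A-B)A^{q-1}$ with $A,B=|y|\pm x$. Inequality (4) is immediate when $|y|/|x|$ is small, and otherwise follows from the mean value theorem.

Finally let $\psi(x)=\mathbb E\phi(x+G)$, an odd increasing function. For $q\ge2$ its derivative is even and convex, so $\psi$ is convex on $[0,\infty)$. With (3) and (4) this gives
$$\max(mx,x^q)\le\psi(x)\le(1+\delta)x^q+C_\delta x\qquad(x\ge0,\ q\ge2). \tag{5}$$

### 2.3 Several assets

Define $\ell\ge0$ by $\ell^2=\sum_{i,j}|b_ib_jR_{ij}|$. For any random variables $W_i$ and any $p\ge2$,
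$$\Big\|\sup_{|h|\le1}\sum_i|b_iW_ih_i|\Big\|_{L^p}\le\ell\max_i\|W_i\|_{L^p}. \tag{6}$$
Indeed, the supremum is the largest of the numbers $|\sum\pm b_iW_ia_i|$. Its square is at most $\sum|b_ib_jR_{ij}||W_iW_j|$, and Minkowski's inequality applies.

The Hermite expansion gives $\sigma\le\ell\max_i\mu_i$. The linear part of $S$ is $\langle v,Z\rangle$, where $v=\sum b_im_ia_i$. We write
$$\sigma_\perp^2=\sigma^2-|v|^2$$
for the variance of the remainder. For a positive portfolio, $\ell=|\sum b_ia_i|\le|v|\le\sigma$.

When the exponent $q$ is common, we define the tail scale
$$\tau=\max_{|h|\le1}\sum_i|b_i||h_i|^q .$$

**Lemma 1.** *Consider a positive portfolio.*

*(a) The maximum of $\sum b_i|h_i|^{q_i}$ over $|h|\le t$ is attained in the cone generated by the $a_i$. In this cone all $h_i$ are nonnegative.*

*(b) For a common exponent $q\ge1$,*
$$\max_ib_i\le\tau\le\sigma/\mu,\qquad \ell\le\tau N^{(q-1)/\max(q,2)} .$$

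*(c) For a common exponent $q>2$ and $p=\min(q,3)$, we have $\sigma_\perp\le\nu\tau N^{1-p/(2q)}$.*

*Proof.* (a) Let $h$ be a maximizer. Put $y_i=q_ib_i|h_i|^{q_i-1}$ and let $h'$ be the vector of length $t$ in the direction of $\sum y_ia_i$. Since $R_{ij}\ge0$,
$$\sum y_ih'_i=t\Big|\sum y_ia_i\Big|\ge t\Big|\sum\operatorname{sign}(h_i)y_ia_i\Big|\ge\sum y_i|h_i| .$$
By convexity of the powers, $h'$ is also a maximizer.

(b) Taking $h=a_i$ gives $\tau\ge b_i$. For a unit maximizer $h$ in the cone, (1) and (2) give
$$\sigma\mu\ge\mathbb E[S\phi(\langle h,Z\rangle)]=\sum b_iK(h_i)\ge\mu^2\tau .$$
Let $W=\sum b_i$. Hölder's inequality, applied in the direction of $\sum b_ia_i$, gives $\ell\le\tau^{1/q}W^{1-1/q}$. Now use either $W\le N\tau$ or $W\le\sqrt N\ell$.

(c) By Hölder's inequality, $\sum_jb_jR_{ij}^p\le\tau^{p/q}W^{1-p/q}$ for each $i$. Hence
$$\sigma_\perp^2=\sum_{i,j}b_ib_jK_\perp(R_{ij})\le\nu^2\tau^{p/q}W^{2-p/q}\le\nu^2\tau^2N^{2-p/q}.\qquad\square$$

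## 3 The Value-at-Risk of a portfolio

### 3.1 Small risks and large risks

Up to constants, the two numbers $\sigma$ and $\tau$ determine the Value-at-Risk of a positive portfolio at all levels $t\ge1$. For independent variables, moment estimates of this type are due to Gluskin and Kwapień [1995] and Hitczenko et al. [1997].

**Proposition 1.** *For a positive portfolio with common exponent $q\ge1$, and for all $t\ge1$ and $\delta>0$,*
$$\max(\tau t^q,\ \sigma t/C)\le\mathrm{VaR}_t(S)\le(1+\delta)\tau t^q+C_\delta\sigma t .$$

*Proof.* By (6) and Chebyshev's inequality, the set
$$A=\Big\{z:\ S(z)\le2\sigma,\ \ \sup_{|h|\le1}\sum b_i|z_i|^{q-1}|h_i|\le C\ell\Big\}$$
has Gaussian measure at least $1/2$. By Gaussian isoperimetry [Sudakov and Tsirelson, 1974; Borell, 1975], its $t$-neighborhood has measure at least $\Phi(t)$. Inequality (4) bounds $S$ on that neighborhood, which gives the upper bound.

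For the lower bounds we use a consequence of the Neyman–Pearson lemma: if $\mathbb P(Z+h\in A)\ge\Phi(r)$, then $\mathbb P(Z\in A)\ge\Phi(r-|h|)$. For $h$ in the cone, (3) gives
$$S(h+Z)+S(h-Z)\ge2\sum b_ih_i\max(h_i,|Z_i|)^{q-1},$$
and the two terms on the left have the same law.

First take a maximizer from Lemma 1(a) of length $t'<t$. Then $\mathbb P(S(h+Z)\ge\tau t'^q)\ge1/2$, so $\mathbb P(S\ge\tau t'^q)>\Phi(-t)$. Letting $t'\to t$ gives $\mathrm{VaR}_t(S)\ge\tau t^q$.

Next take $h$ of length $t/2$ in the direction of $\sum b_ia_i$, so that $\sum b_ih_i=t\ell/2$. By Markov's inequality, with probability at least $2/3$ the indices with $|Z_i|\ge1/6$ carry at least half of this sum. Hence
$$\mathbb P\big(S(h+Z)\ge6^{1-q}t\ell/4\big)\ge1/3>\Phi(-1/2).$$
Since $1/2+t/2\le t$, we obtain $\mathrm{VaR}_t(S)\ge6^{1-q}t\ell/4\ge\sigma t/C$. $\square$

### 3.2 A uniform formula for correlated assets with different exponents

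Proposition 1 loses a constant factor unless the term $\tau t^q$ dominates. To remove this loss, put
$$\Psi(h)=\mathbb E\,S(Z+h)=\sum_ib_i\psi_i(h_i)$$
and define
$$F(t)=\max\big\{\Psi(h)+\alpha\sigma_\perp:\ h\in\mathbb R^d,\ \alpha\in\mathbb R,\ |h|^2+\alpha^2\le t^2\big\}. \tag{7}$$
The budget $t^2$ is shared between a shift $h$ of the Gaussian factors and a fluctuation of the nonlinear part of $S$ by $\alpha$ standard deviations. Errors are measured against the gross risk
$$M(t)=t\ell+\max_{|h|\le t}\sum_i|b_i||h_i|^{q_i}.$$

**Theorem 1.** *Let $2<q_-\le q_+<\infty$ and $\zeta=\dfrac{q_--2}{88\,q_+(q_--1)}$. There is a constant $C=C(q_-,q_+)$ such that, for every $N$, every correlation matrix, all real exposures, all exponents $q_i\in[q_-,q_+]$ and every $t\ge1$,*
$$|\mathrm{VaR}_t(S)-F(t)|\le Ct^{-\zeta}M(t). \tag{8}$$
*For a positive portfolio, $F(t)\ge M(t)/2$, and hence*
$$\Big|\frac{\mathrm{VaR}_t(S)}{F(t)}-1\Big|\le2Ct^{-\zeta}. \tag{9}$$

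Inequality (8) is proved in Appendices A and B. To obtain the second statement, first take $(h,\alpha)=t(v,\sigma_\perp)/\sigma$ in (7), and then take the maximizer of Lemma 1(a). By (5),
$$F(t)\ge t\sigma\ge t\ell,\qquad F(t)\ge\max_{|h|\le t}\sum b_i|h_i|^{q_i}. \tag{10}$$

The function $\Psi(h)$ is linear in the weights and $\sigma_\perp$ is a seminorm, so $F(t)$ is convex in the weights. In a positive market with exponents in $[q_-,q_+]$, minimizing this convex function therefore minimizes the long-only Value-at-Risk up to a factor $1+O(t^{-\zeta})$, whatever the number of assets.

### 3.3 Uncorrelated assets

As a check, take $R=I$, $b_i\ge0$ and a common exponent $q>2$, so that $\tau=\max b_i$. Then, uniformly as $t\to\infty$,
$$F(t)=(1+o(1))\max_{0\le\beta\le1}\big[\tau t^q(1-\beta^2)^{q/2}+\beta\sigma t\big].$$
For the upper bound, use $\psi(x)\sim x^q$ on the coordinates with $|h_i|>\delta t$ and $\psi(x)\le(m+\delta')x+C_{\delta'}x^q$ on the others. Then let $\delta\to0$ and $\delta'\to0$, in this order. For the lower bound, shift the asset of largest exposure by $t\sqrt{1-\beta^2}$ and spend the remaining budget on the other coordinates and on $\alpha$, as in (10). For equal exposures this is the quantile form of the transition in [Brosset et al., 2020].

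## 4 Portfolio optimization for correlated assets

In this section the exponent $q$ is common and all portfolios are long-only. The minimum-variance return $S^V$ is the point of least $L^2$ norm in the convex hull of the $X_i$. Every other portfolio $S'$ therefore satisfies
$$\mathbb E[S^VS']\ge(\sigma^V)^2. \tag{11}$$
Superscripts $V$ and primes indicate the portfolio to which a quantity belongs.

### 4.1 The uncorrelated benchmark

Let $R=I$ and $q>2$. As found in [Sornette et al., 1999], the variance is minimized by $w_i\propto\chi_i^{-2}$ and the tail scale by $w_i\propto\chi_i^{-1}$. Put $y_i=1/\chi_i$. By Proposition 1, the ratio of the two Values-at-Risk tends, as $t\to\infty$, to
$$\frac{\max_iy_i\,\sum_jy_j}{\sum_jy_j^2}\le\frac{1+\sqrt N}{2}.$$
To verify the bound, normalize $\max y_i=1$ and replace the other $y_j$ by their average. The best value of that average is $1/(1+\sqrt N)$, which gives equality. Since $\sigma\le\mu\sqrt N\tau$ for independent assets, Proposition 1 also bounds $\mathrm{VaR}_t(S^V)/\mathrm{VaR}_t(S')$ by $C\sqrt N$ for every $S'$ and every $t\ge1$.

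### 4.2 The price of minimizing variance

Define
$$\Pi_q(N,t)=\sup\frac{\mathrm{VaR}_t(S^V)}{\mathrm{VaR}_t(S')}.$$
The supremum runs over all positive markets with at most $N$ assets, exponent $q$ and arbitrary scales, and over all long-only portfolios $S'$. For $q>2$ put
$$\kappa_q=\begin{cases}m/\mu^2&\text{if }m\ge\nu,\\ 1/(2\nu)&\text{if }m\le\nu,\end{cases}$$
and, for $\omega>0$,
$$\Theta_q(\omega)=\max_{x>0}\frac{m\omega x}{J(\omega,x)},\qquad J(\omega,x)=\max_{0\le\beta\le1}\big[(1-\beta^2)^{q/2}+\omega\psi(\beta x)\big].$$

**Theorem 2.** *(a) For every $q\ge1$, uniformly in $N\ge2$ and $t\ge1$,*
$$\Pi_q(N,t)\asymp\min\big(t,\ N^{1/\max(q,2)}\big)^{q-1}.$$

*(b) For every $q>2$, as $\min(N,t)\to\infty$,*
$$\Pi_q(N,t)=(1+o(1))\ \kappa_q\,t^{q-1}\,\Theta_q(N/t^q). \tag{12}$$
*In this limit, $\Pi_q(N,t)\sim\kappa_qmN^{1-1/q}$ if $N/t^q\to0$, and $\Pi_q(N,t)\sim\kappa_qt^{q-1}$ if $N/t^q\to\infty$.*

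For $q=3$, the case singled out in [Sornette et al., 1999], we have $m=3$, $\mu^2=15$, $\psi(x)=x^3+3x$ and $\kappa_3=1/5$. The two limiting forms are $\frac35N^{2/3}$ and $t^2/5$.

The lower bounds use one family of markets. Let $e^{(0)},\dots,e^{(n)}$ be orthonormal and set
$$a_i=\sqrt\rho\,e^{(0)}+\sqrt{1-\rho}\,e^{(i)},\qquad\chi_i=n\qquad(1\le i\le n). \tag{13}$$
The equally weighted portfolio $S'$ has unit exposures, and $\sigma'\ge mn\sqrt\rho$. By symmetry and convexity it has the least variance among portfolios of these $n$ assets.

*Proof of (a).* Proposition 1 and Lemma 1(b) give
$$\mathrm{VaR}_t(S^V)\le C\sigma^Vt^q\le C\sigma't^q,\qquad \mathrm{VaR}_t(S')\ge\frac{\sigma'}C\max\big(t,\ t^qN^{-(q-1)/\max(q,2)}\big).$$
This proves the upper bound.

For the lower bound, use (13) with $n=N-1$ and $\rho=n^{-2/\max(q,2)}$. Then
$$\tau'\le C\big(n\rho^{q/2}+n^{\max(0,1-q/2)}\big)=2Cn\rho^{q/2},$$
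so $\tau'/\sigma'\le C\rho^{(q-1)/2}$. Add an independent asset of variance $\sigma'^2$. The minimum-variance portfolio gives it weight $1/2$, so $\tau^V\ge\sigma'/(2\mu)$. By Proposition 1, the ratio of the Values-at-Risk is at least $\min(t,\rho^{-1/2})^{q-1}/C$. $\square$

Part (b) is proved in Appendix C. When $N=O(t^q)$, an asymptotically worst market consists of (13), with $\rho\asymp N^{-2/q}$, and one more asset driven by the common factor $e^{(0)}$ alone. The variance criterion puts substantial weight on that asset, and its tail is then left undiversified. The exponent $2/q$ also appears in [Valov and Meerson, 2025], as the critical decay rate for the correlations of a stationary process.

For $1\le q\le2$, independent assets already attain the order in (a): taking $\rho=0$ gives $\tau'/\sigma'=n^{(1-q)/2}/\mu$. Nonnegative correlations therefore increase the worst-case order exactly when $c<1$. This complements the observation of [Sornette et al., 1999] that correlation has little effect on the kurtosis of portfolios of two fat-tailed currencies. In large markets, correlations that tend to zero suffice to change the power of $N$.

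### 4.3 Normalized cumulants

Sornette et al. [1999] state their comparison in terms of $\lambda_{2k}=c_{2k}/c_2^k$, where $c_{2k}$ is the cumulant of order $2k$. At high orders this measure shows the same effect.

**Proposition 2.** *Let $q>2$. In a fixed positive market, for every long-only portfolio $S'$,*
$$\lim_{k\to\infty}\Big(\frac{\lambda^V_{2k}}{\lambda'_{2k}}\Big)^{1/(2k)}=\frac{\tau^V/\sigma^V}{\tau'/\sigma'} .$$
*The supremum of this limit over $S'$ and over positive markets with at most $N$ assets is $(1+o(1))\,(m/\mu)N^{1-1/q}$ as $N\to\infty$. Over markets of independent assets the supremum is $\sqrt N$.*

The proof is in Appendix D.

### 4.4 Correlations of both signs

The sign condition in Theorem 2 cannot simply be omitted.

**Proposition 3.** *Suppose that $q>1$ is not an odd integer. Fix $t\ge1$ and an integer $k>q+1/2$. For every $L>0$ there is a market of $k+2$ assets, with correlations of both signs, and a long-only portfolio $S'$ such that $\mathrm{VaR}_t(S^V)>L\,\mathrm{VaR}_t(S')$.*

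*Proof.* Let $G,G'$ be independent standard normal variables and let $\epsilon>0$ be small. The variables $(-1)^j\phi(G+j\epsilon G')$, $0\le j\le k$, are returns of the form in Section 2.1. Give them the weights $2^{-k}\binom kj$. The resulting $S'$ is a finite difference of order $k$, so $S'/\epsilon^k$ converges almost surely as $\epsilon\to0$. Hence $\mathrm{VaR}_t(S')=O(\epsilon^k)$.

On the event $1\le G'\le2$, any portfolio of these assets equals
$$(\epsilon G')^q\sum_j(-1)^jw_j\,\phi\Big(\frac G{\epsilon G'}+j\Big).$$
Given such a $G'$, the density of $G/(\epsilon G')$ on $[-k-1,1]$ is at least $\epsilon/C$, where $C$ may now depend on $k$. The functions $\phi(\cdot+j)$ are linearly independent on this interval, because each fails to be smooth at one point and these points are distinct. The minimum-variance portfolio $S_0$ of these assets thus has standard deviation $\sigma_0\ge\epsilon^{q+1/2}/C$.

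Add an independent asset $X$ of variance $\sigma_0^2$. Then $S^V=(S_0+X)/2$, and symmetry gives $\mathbb P(S^V\ge x)\ge\frac12\mathbb P(X\ge2x)$. Since $\Phi(-t)<1/4$, it follows that $\mathrm{VaR}_t(S^V)\ge\sigma_0/C$. Let $\epsilon\to0$. $\square$

### 4.5 Synthesis

For long-only portfolios of nonnegatively correlated assets with a common exponent $c<1$, the picture is as follows.

1. The Value-at-Risk is given by (7), with a relative error that vanishes as $t\to\infty$, uniformly over markets and portfolios.
2. When $1\ll N\ll t^{2/c}$, the worst-case price of minimizing variance is asymptotic to $\kappa_qmN^{1-c/2}$. For independent assets it is at most of order $\sqrt N$.
3. When $N\gg t^{2/c}\gg1$, the price saturates at $\kappa_qt^{2/c-1}$. Formula (12) describes the whole crossover.

## 5 Conclusion

In the model of Sornette, Simonetti and Andersen, the loss caused by minimizing variance can be computed in the worst case over all nonnegative correlation matrices, for long-only portfolios and a common exponent. Several questions remain.

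- For $1\le c<2$ we have found only the order of the price, not its leading constant.
- For odd integers $q\ge3$ and correlations of both signs, we have not determined the price.
- The exponent $\zeta$ is small and has not been optimized. Theorem 1 does not give useful numerical error bounds at customary confidence levels.
- Asymmetric returns and constraints on the expected return have not been considered.

## Appendix A: Uniform estimates for the gradient

In Appendices A and B the hypotheses are those of (8). By homogeneity we assume $M(t)=1$. Then $\ell\le1/t$, so $|v|,\sigma_\perp\le C/t$, and
$$\sum_i|b_i|\big(|h_i|+h_i^2+|h_i|^{q_i}\big)\le C\qquad(|h|\le2t). \tag{14}$$
Let $Q=\sum|b_i|a_ia_i^{\mathsf T}$ and $|h|_Q^2=\sum|b_i|h_i^2$. Since $x^2\le|x|+|x|^{q_i}$, we have $\|Q\|_{\rm op}\le2/t^2$. Put
$$\gamma=\frac{q_--2}{q_--1},\qquad\epsilon=t^{-\gamma/(22q_+)},$$
so that $1/t\le t^{-\gamma}=\epsilon^{22q_+}$.

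We use two standard Gaussian inequalities [Pisier, 1986]:

- If $f_1,\dots,f_r$ are centered $\Lambda$-Lipschitz functions of $Z$, then $\mathbb E\max_j|f_j|\le C\Lambda\sqrt{1+\log r}$.
- If $f$ is locally Lipschitz and $p\ge1$, then $\|f-\mathbb Ef\|_{L^p}\le C_p\|\,|\nabla f|\,\|_{L^p}$ (the Maurey–Pisier inequality).

### A.1 Reduction of the dimension

The first lemma finds a subspace of dimension $o(t^2)$ outside which shifts are small in the norm $|\cdot|_Q$.

**Lemma 2.** *There is a subspace $\mathcal L$ with $\dim\mathcal L\le2\epsilon^{10q_+}t^2$ such that $|h|_Q^2\le2\epsilon^{4q_+}|h|^2/t^2$ for all $h\perp\mathcal L$.*

*Proof.* Let $\eta=\epsilon^{4q_+}$ and $\deg(i)=\sum_j|b_jR_{ij}|$. Then
$$\sum_i|b_i|\deg(i)=\ell^2\le t^{-2}. \tag{15}$$
The set $I=\{i:\deg(i)>\eta/t^2\}$ therefore satisfies $\sum_{i\in I}|b_i|\le1/\eta$. Split $Q=Q_I+Q_{I^c}$ according to the index. The nonzero eigenvalues of $Q_{I^c}$ are those of the matrix $(R_{ij}|b_j|)_{i,j\notin I}$, whose absolute row sums are at most $\eta/t^2$. Hence $\|Q_{I^c}\|_{\rm op}\le\eta/t^2$.

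Next consider $\operatorname{tr}Q_I^2=\sum_{i,j\in I}|b_ib_j|R_{ij}^2$. By (15), the pairs with $|R_{ij}|\le t^{-\gamma}$ contribute at most $t^{-2-\gamma}$. For the other pairs $|tR_{ij}|>t^{1/(q_--1)}$, so
$$R_{ij}^2\le t^{-2-\gamma}|tR_{ij}|^{q_j}.$$
Taking $h=ta_i$ in the definition of $M(t)$ gives $\sum_j|b_j||tR_{ij}|^{q_j}\le1$. Altogether $\operatorname{tr}Q_I^2\le2t^{-2-\gamma}/\eta$.

Thus $Q_I$ has at most $2\eta^{-3}t^{2-\gamma}=2\epsilon^{10q_+}t^2$ eigenvalues greater than $\eta/t^2$. Let $\mathcal L$ be the span of their eigenvectors. $\square$

### A.2 Separating the shift from the fluctuation

Let $B(s)$, $0\le s\le1$, be a Brownian motion in $\mathbb R^d$. Put
$$U_s(x)=\mathbb E\,S(x+\sqrt{1-s}\,Z),\qquad\xi(s)=\nabla U_s(B(s))-v .$$
For fixed $s$ write $Y_i=\langle a_i,B(s)\rangle$ and $g_i(y)=\mathbb E\phi_i'(y+\sqrt{1-s}\,G)$. Then
$$\nabla U_s(x)=\sum b_ig_i(x_i)a_i,\qquad\mathbb Eg_i(Y_i+y)=\psi_i'(y),$$
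and
$$|g_i(y)|\le C(1+|y|)^{q_i-1},\qquad|g_i'(y)|\le C(1+|y|)^{q_i-2}. \tag{16}$$

**Lemma 3.** *For every $s\in[0,1]$,*
$$\mathbb E\sup_{|h|\le2t}\big|\nabla U_s(B(s)+h)-\nabla\Psi(h)-\xi(s)\big|\le C\epsilon/t .$$

*Proof.* Put
$$r_i(y,x)=g_i(y+x)-g_i(y)-\psi_i'(x)+\psi_i'(0).$$
It suffices to show that
$$\mathbb E\sup_{|h|,|k|\le2t}\Big|\sum b_ir_i(Y_i,h_i)k_i\Big|\le C\epsilon .$$
We have $r_i(y,0)=0$ and $\mathbb Er_i(Y_i,x)=0$. The mean value theorem, applied to $g_i(y+x)-g_i(Y_i+x)$ before averaging over $Y_i$, gives
$$|r_i(y,x)|\le C(1+|y|)(1+|y|+|x|)^{q_i-2}.$$

*Truncation.* Let $L=\epsilon^{-2}$, let $\bar y$ be the point of $[-L,L]$ nearest to $y$, and put $f_i(y,x,x')=r_i(\bar y,\bar x)\bar x'$. We claim that
$$|r_i(y,x)x'-f_i(y,x,x')|\le C\epsilon\big(|x|^{q_i}+|x'|^{q_i}+|x'|(1+|y|)^{2q_+}\big). \tag{17}$$
Let $\varrho=\max(|y|,|x|,|x'|)$. The left side vanishes if $\varrho\le L$. Otherwise it is at most $C|x'|(1+|y|)\varrho^{q_i-2}$, and there are two cases.

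- If $1+|y|\le\epsilon\varrho$, then $\varrho=\max(|x|,|x'|)$ and the bound is at most $C\epsilon\varrho^{q_i}$.
- If $1+|y|>\epsilon\varrho$, then $1+|y|>1/\epsilon$ and $\varrho<(1+|y|)^2$. The bound is at most $C\epsilon|x'|(1+|y|)^{2q_i-2}$.

This proves (17). By (6) and (14), replacing $r_i(Y_i,h_i)k_i$ by $f_i(Y_i,h_i,k_i)$ changes the sum by a quantity whose supremum has mean at most $C\epsilon$. The original sum is centered, so it remains to bound $\mathbb E\sup|T(h,k)|$, where
$$T(h,k)=\sum b_i\big[f_i(Y_i,h_i,k_i)-\mathbb Ef_i(Y_i,h_i,k_i)\big].$$

*Discretization.* On $[-L,L]^2$ both partial derivatives of $r_i$ are bounded by $CL^{q_+-2}$. In particular $|r_i(\bar y,\bar x)|\le CL^{q_+-2}|x|$. By the Cauchy–Schwarz inequality and (14), for arguments in the ball of radius $2t$,
$$|T(h,k)-T(h',k')|\le CL^{q_+-2}\big(|h-h'|_Q+|k-k'|_Q\big).$$
Choose an $\epsilon^{2q_+}t$-net of the ball of radius $2t$ in $\mathcal L$, with at most $(5\epsilon^{-2q_+})^{\dim\mathcal L}$ points. By Lemma 2 and the bound on $\|Q\|_{\rm op}$, every $h$ with $|h|\le2t$ is within $|\cdot|_Q$-distance $C\epsilon^{2q_+}$ of the net. Restricting $h$ and $k$ to the net thus changes the supremum by at most $C\epsilon^4$. The logarithm of the number of remaining pairs is at most $C\epsilon^{8q_+}t^2$.

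*Concentration.* Each $f_i$ is $CL^{q_+-1}$-Lipschitz in $y$, and $\sum|b_i||z_i|\le\ell|z|$ for every vector $z$. Hence $T(h,k)$ is a centered function of $B(s)$ with Lipschitz constant at most $CL^{q_+-1}/t$. The expected maximum over the net is at most
$$C\epsilon^{2-2q_+}t^{-1}(1+\epsilon^{4q_+}t)\le C\epsilon.\qquad\square$$

### A.3 Size and direction of the fluctuation

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2([0,1];\mathbb R^d)$. Itô's formula gives $S(B(1))=\int_0^1\langle v+\xi(s),dB(s)\rangle$. Since $\mathbb E\xi(s)=0$, it follows that
$$\mathbb E\|\xi\|^2=\sigma_\perp^2. \tag{18}$$
The next lemma says that $\xi$ has a nearly deterministic norm and is nearly orthogonal to all relevant gradients of $\Psi$.

**Lemma 4.** *For every fixed vector $x$, every $s$ and every $p\ge1$,*
$$\|\langle x,\xi(s)\rangle\|_{L^p}\le C_p|x|/t^2. \tag{19}$$
*Moreover $\mathbb ED\le C\epsilon$, where*
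$$D=t\,\big|\|\xi\|-\sigma_\perp\big|+t^2\int_0^1\sup_{|h|\le2t}|\langle\nabla\Psi(h),\xi(s)\rangle|\,ds .$$

*Proof.* By (16),
$$t^2\|\nabla^2U_s(B(s))\|_{\rm op}=\sup_{|k|\le t}\Big|\sum b_ig_i'(Y_i)k_i^2\Big|\le C\sup_{|k|\le t}\sum|b_i|\big[(1+|Y_i|)^{q_i-1}|k_i|+|k_i|^{q_i}\big].$$
By (6) and (14), the right side has $L^p$ norm at most $C_p$. The Maurey–Pisier inequality gives (19), and also $\operatorname{Var}|\xi(s)|\le C/t^4$.

The variance bound shows that $\|\xi\|$ is within $L^2$-distance $C/t^2$ of the constant $\big(\int(\mathbb E|\xi(s)|)^2ds\big)^{1/2}$. By (18), this constant is within $C/t^2$ of $\sigma_\perp$. The first term of $D$ therefore has mean at most $C/t$.

For the second term, fix $s$ and put $k=t^2\xi(s)$, so that
$$k_i=t^2\sum_jb_jR_{ij}\big(g_j(Y_j)-m_j\big).$$
This expression and (19) give $\|k_i\|_{L^p}\le C_p\min(1,t^2\deg(i))$. By (15),
$$\sum|b_i|\,\mathbb E|k_i|^{2q_i-2}\le C. \tag{20}$$
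By (6), $\mathbb E|k|^2\le Ct^2$. By (19), the projection of $k$ on $\mathcal L$ has mean square at most $C\dim\mathcal L$. Lemma 2 now yields
$$\mathbb E\sum|b_i|k_i^2\le Ct^{-2}\dim\mathcal L+C\epsilon^{4q_+}\le C\epsilon^{4q_+}.$$
Combining this with (20) by the Cauchy–Schwarz inequality gives $\mathbb E\sum|b_i||k_i|^{q_i}\le C\epsilon^{2q_+}$.

Finally, $|\psi_i'(x)-\psi_i'(0)|\le C(|x|+|x|^{q_i-1})$, and
$$(|h_i|+|h_i|^{q_i-1})|k_i|\le\epsilon\big(h_i^2+|h_i|^{q_i}\big)+\epsilon^{-1}k_i^2+\epsilon^{1-q_i}|k_i|^{q_i}.$$
Summing with the weights $|b_i|$ and using (14), we obtain
$$\mathbb E\sup_{|h|\le2t}|\langle\nabla\Psi(h)-v,k\rangle|\le C\epsilon .$$
Also $\mathbb E|\langle v,k\rangle|\le C|v|\le C/t$ by (19). Integrating over $s$ completes the proof. $\square$

## Appendix B: Proof of Theorem 1

By (14), $|\nabla\Psi|\le C/t$ on the ball of radius $2t$. Since also $\sigma_\perp\le C/t$, rescaling a maximizer in (7) gives
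$$0\le F(t'')-F(t')\le C(t''-t')/t\qquad(0\le t'\le t''\le2t). \tag{21}$$
For bounded $t$, (8) follows from (21) and Chebyshev's inequality. We therefore assume that $t$ is large in terms of $q_\pm$, and put $\theta=\epsilon^{1/4}=t^{-\zeta}$.

### B.1 The effect of a drift

A *drift* is a progressively measurable process $u$ with $\mathbb E\|u\|^2<\infty$. Write $H(s)=\int_0^su$. The theorem of Boué and Dupuis [1998] states that, for bounded measurable $f$,
$$-\log\mathbb Ee^{-f(B(1))}=\inf_u\mathbb E\Big[f(B(1)+H(1))+\tfrac12\|u\|^2\Big]. \tag{22}$$
To *stop* a drift means to set it to zero once $\int_0^s|u|^2$ reaches $4t^2$.

Suppose that $\|u\|\le2t$ almost surely, so that $|H(s)|\le2t$. By Itô's formula,
$$S(B(1)+H(1))=\int_0^1\big\langle\nabla U_s(B(s)+H(s)),\ dB(s)+u(s)\,ds\big\rangle .$$
By (6), (14) and (16), $\sup_{|h|\le2t}|\nabla U_s(B(s)+h)|$ has $L^2$ norm at most $C/t$. The same bound then holds for the stochastic integral. Applying Lemma 3 to the other integral, and using $\int\langle\nabla\Psi(H),u\rangle\,ds=\Psi(H(1))$, we get
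$$S(B(1)+H(1))=\Psi(H(1))+(\xi,u)+\Delta_u,\qquad\mathbb E|\Delta_u|\le C\epsilon. \tag{23}$$

Put $\Xi=\int_0^1\xi(s)\,ds$. For such a drift and a fixed vector $h$ with $|h|\le t$, consider the event
$$\Omega_{u,h}=\{D+|\Delta_u|+|\langle h,\Xi\rangle|\le C_0\theta^3\}.$$
By Lemma 4 and Markov's inequality, it has probability at least $1-\theta/2$ for a suitable $C_0=C_0(q_\pm)$. We distinguish two cases.

*Case I: $\sigma_\perp\le\theta^2/t$.* On $\Omega_{u,h}$ we have $|(\xi,u)|\le2t\|\xi\|\le C\theta^2$.

*Case II: $\sigma_\perp>\theta^2/t$.* On $\Omega_{u,h}$ we have $\sigma_\perp/2\le\|\xi\|\le3\sigma_\perp/2$, because $t$ is large. If $x$ and $x+\beta\Xi$ lie in the ball of radius $2t$ and $|\beta|\le4t^2/\theta^2$, then on this event
$$|\Psi(x+\beta\Xi)-\Psi(x)|\le|\beta|D/t^2\le4C_0\theta. \tag{24}$$

### B.2 Upper bound

Let $A=\{z:S(z)\ge\mathrm{VaR}_t(S)\}$, so that $\mathbb P(B(1)\in A)\ge\Phi(-t)$. Put $t_+=(1+\theta)t$ and apply (22) to $f=\frac12t_+^2\mathbf 1_{A^c}$. There is a drift $u$ with
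$$\mathbb E\big[f(B(1)+H(1))+\tfrac12\|u\|^2\big]\le\tfrac12t^2+C\log t .$$
By Markov's inequality, the event
$$\{B(1)+H(1)\in A,\ \ \|u\|\le t_+\}$$
has probability at least $1-(t^2+2C\log t)/t_+^2\ge\theta$. Stop $u$; nothing changes on this event. The event meets $\Omega_{u,0}$, and we fix an outcome in the intersection.

In Case I, (23) gives $\mathrm{VaR}_t(S)\le\Psi(H(1))+C\theta\le F(t_+)+C\theta$.

In Case II, decompose $u=u'+\alpha\xi/\|\xi\|$ with $(u',\xi)=0$, and put $x=\int_0^1u'$. Then
$$|x|^2+\alpha^2\le\|u\|^2\le t_+^2,\qquad H(1)=x+\frac{\alpha}{\|\xi\|}\,\Xi,\qquad(\xi,u)=\alpha\|\xi\|\le\alpha\sigma_\perp+2D .$$
By (23) and (24),
$$\mathrm{VaR}_t(S)\le\Psi(x)+\alpha\sigma_\perp+C\theta\le F(t_+)+C\theta .$$

In both cases (21) yields $\mathrm{VaR}_t(S)\le F(t)+C\theta$.

### B.3 Lower bound

Put $t_-=(1-\theta)t$ and let $(h,\alpha)$, with $\alpha\ge0$, attain $F(t_-)$.

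In Case I, take $u\equiv h$ and note that $\alpha\sigma_\perp\le\theta^2$.

In Case II, let $u$ be the stopped version of the adapted process $h+\alpha\xi(s)/\sigma_\perp$. By (18) and $\mathbb E\xi(s)=0$, we have $\mathbb E\|u\|^2\le|h|^2+\alpha^2\le t_-^2$. On $\Omega_{u,h}$ the unstopped process has norm at most $|h|+3\alpha/2<2t$, so no stopping occurs. On that event (24) gives $\Psi(H(1))\ge\Psi(h)-C\theta$, and
$$(\xi,u)=\langle h,\Xi\rangle+\frac{\alpha\|\xi\|^2}{\sigma_\perp}\ge\langle h,\Xi\rangle+\alpha\big(2\|\xi\|-\sigma_\perp\big)\ge\alpha\sigma_\perp-C\theta .$$

In both cases, (21) and (23) show that, for a suitable constant $C_1$, the point $B(1)+H(1)$ lies in
$$A'=\{z:S(z)\ge F(t)-C_1\theta\}$$
with probability at least $1-\theta/2$. Applying (22) to $f=t^2\mathbf 1_{(A')^c}$ gives
$$-\log\big(\mathbb P(B(1)\in A')+e^{-t^2}\big)\le\tfrac12\theta t^2+\tfrac12t_-^2\le\tfrac12t^2 .$$
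Hence
$$\mathbb P(B(1)\in A')\ge e^{-t^2/2}-e^{-t^2}>\tfrac12e^{-t^2/2}\ge\Phi(-t).$$
Thus $\mathrm{VaR}_t(S)\ge F(t)-C_1\theta$, and (8) is proved. $\square$

## Appendix C: Proof of Theorem 2(b)

Throughout this appendix, $q>2$ and $\omega=N/t^q$.

### C.1 The crossover function

By (5), $J(\omega,x)\ge\max(1,m\omega x,\omega x^q)$. The maximum defining $\Theta_q$ is therefore attained, and
$$\Theta_q(\omega)\le\min(1,m\omega^{1-1/q}).$$
Taking $x=\omega^{-1/2}$ and using $J\le1+\omega\psi(x)$ shows that $\Theta_q(\omega)\to1$ as $\omega\to\infty$.

Now take $x=\omega^{-1/q}$. As $\omega\to0$, (5) gives $\omega\psi(\beta x)\to\beta^q$ uniformly in $\beta$. Hence $J\to1$ and $\Theta_q(\omega)\sim m\omega^{1-1/q}$. The two limiting forms in Theorem 2(b) thus follow from (12).

The same choice of $x$, together with the lower bounds on $J$, shows that for bounded $\omega$
$$\Theta_q(\omega)\asymp\omega^{1-1/q},\qquad\text{and every maximizer satisfies }x\asymp\omega^{-1/q}. \tag{25}$$
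The constants here depend on the bound for $\omega$. In particular $t^{q-1}\Theta_q(\omega)\to\infty$ as $\min(N,t)\to\infty$.

By passing to subsequences, it suffices to prove (12) along sequences on which $\omega$ either is bounded or tends to infinity.

### C.2 The tail of the minimum-variance portfolio

**Lemma 5.** *Along any sequence of positive markets and long-only portfolios $S'$ with $\tau'/\sigma'\to0$,*
$$\limsup\ \tau^V/\sigma'\le\kappa_q .$$

*Proof.* Normalize $\sigma'=1$. Let $b_i$ be the exposures of $S^V$. By Lemma 1(a), there is a unit vector $h$ with all $h_i\in[0,1]$ and $\tau^V=\sum b_ih_i^q$. Put $G=\langle h,Z\rangle$, and let $\pi$ be the orthogonal projection in $L^2$ onto the closed span of $\mathrm{He}_k(G)$, $k\ge3$.

Since $\pi\phi(Z_i)=\sum_{k\ge3}\hat\phi_kh_i^k\,\mathrm{He}_k(G)$, for every $\delta\in(0,1)$ we have
$$\|\pi S'\|_{L^2}\le\nu\sum b_i'h_i^3\le\nu(\delta^2\ell'+\delta^{-q}\tau').$$
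As $\ell'\le1$, it follows that $\|\pi S'\|_{L^2}\to0$.

Put $x=\|S^V-\pi S^V\|_{L^2}$ and $y=\|\pi S^V\|_{L^2}$. By (11), $x^2+y^2\le x+o(1)$, that is,
$$(x-\tfrac12)^2+y^2\le\tfrac14+o(1). \tag{26}$$
Taking the scalar products of $S^V$ with $G$ and with $\pi\phi(G)$ gives
$$x\ge m\sum b_ih_i,\qquad\nu y\ge\sum b_iK_\perp(h_i). \tag{27}$$

Suppose first that $m\le\nu$. By (1), the inequality $K_\perp'(1)\le qK_\perp(1)$ is equivalent to $m^2/\mu^2\le q/(2q-1)$, which holds because $m^2/\mu^2\le1/2$. By (2), $K_\perp(u)\ge\nu^2u^q$. Then (26) and (27) give $\nu\tau^V\le y\le\frac12+o(1)$.

Suppose now that $m>\nu$. The vector $(m^2-\nu^2,\,2m\nu)$ has length $\mu^2$, so (26) implies
$$(m^2-\nu^2)x+2m\nu y\le m^2+o(1).$$
By (27), the left side is at least $m\sum b_iP(h_i)$, where $P(u)=(m^2-\nu^2)u+2K_\perp(u)$. This series has nonnegative coefficients, $P(1)=\mu^2$, and
$$P'(1)=\mu^2\,\frac{2q^2-2q+1}{2q-1}\le q\mu^2 .$$
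By (2), $m\mu^2\tau^V\le m^2+o(1)$. $\square$

### C.3 Upper bound

Take any sequence of positive markets and long-only portfolios $S'$. By Proposition 1 and $\sigma^V\le\sigma'$,
$$\frac{\mathrm{VaR}_t(S^V)}{\mathrm{VaR}_t(S')}\le(1+\delta)\frac{\tau^Vt^q}{\mathrm{VaR}_t(S')}+C_\delta .$$
Along a subsequence on which $\tau'/\sigma'$ stays away from zero, the right side is bounded and hence negligible in (12). We may therefore assume $\tau'/\sigma'\to0$. By Lemma 5 and (9), it remains to prove
$$t\sigma/F(t)\le(1+o(1))\,\Theta_q(\omega) \tag{28}$$
for positive portfolios of at most $N$ assets. We have dropped the primes.

If $\omega\to\infty$, then (28) follows from (10). Suppose that $\omega$ is bounded. Let $b_1$ be the largest exposure and put $\ell_1=|\sum_{i>1}b_ia_i|$. Then $\sigma\le m\ell_1+mb_1+\sigma_\perp$. By (10), Lemma 1 and (25), with $p=\min(q,3)>2$,
$$\frac{t(mb_1+\sigma_\perp)}{F(t)}\le Ct^{1-q}N^{1-p/(2q)}=o(\Theta_q(\omega)).$$

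It remains to bound $mt\ell_1/F(t)$, and we may assume $\ell_1>0$. The unit vector $e=\sum_{i>1}b_ia_i/\ell_1$ makes an angle of at most $\pi/2$ with $a_1$. For each $\beta\in[0,1]$, the cone generated by $e$ and $a_1$ therefore contains a unit vector $z$ with
$$\langle z,e\rangle\ge\beta,\qquad\langle z,a_1\rangle\ge\sqrt{1-\beta^2}.$$
All $z_i$ are nonnegative, $\sum_{i>1}b_i\le Nb_1$, and $\psi(0)=0$. Put $x=t\ell_1/(Nb_1)$. Jensen's inequality and (5) give
$$F(t)\ge\Psi(tz)\ge b_1t^q(1-\beta^2)^{q/2}+Nb_1\psi(\beta x).$$
Maximizing over $\beta$ yields $F(t)\ge b_1t^qJ(\omega,x)$. Since $mt\ell_1=b_1t^q\,m\omega x$, we obtain $mt\ell_1/F(t)\le\Theta_q(\omega)$. This proves (28).

### C.4 Lower bound

Suppose first that $\omega$ is bounded, and let $x$ attain $\Theta_q(\omega)$. Use (13) with $n=N-1$ and $\sqrt\rho=x/t$. By (25), $\rho\asymp N^{-2/q}$ and $1+x\le CtN^{-1/q}$. Let $S'$ be the equally weighted portfolio.

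Let $h$ satisfy $|h|\le t$, write $y_j=\langle h,e^{(j)}\rangle$, and define $\beta$ by $|y_0|=\beta t$. Averaging (4) gives
$$\psi(h_i)\le\psi(\beta x)+(1+\delta)|y_i|^q+C_\delta(1+x)^{q-1}|y_i| .$$
Now $\sum_{i\ge1}|y_i|^q\le t^q(1-\beta^2)^{q/2}$ and $\sum_{i\ge1}|y_i|\le t\sqrt N$. Hence
$$\Psi(h)\le(1+\delta)t^qJ(\omega,x)+C_\delta t^qN^{1/q-1/2}.$$
Moreover,
$$t\sigma'_\perp\le Ct(N+N^2\rho^3)^{1/2}=o(tN^{1-1/q})=o(t^q).$$
Since $J\ge1$, Theorem 1 gives $\mathrm{VaR}_t(S')\le(1+o(1))t^qJ(\omega,x)$. As $t\sigma'\ge m(N-1)x$, it follows that
$$\frac{t\sigma'}{\mathrm{VaR}_t(S')}\ge(1-o(1))\,\Theta_q(\omega). \tag{29}$$

Add the asset $X_0=\chi_0\phi(\langle e^{(0)},Z\rangle)$. Since $\rho\to0$ and $n\rho\to\infty$, its correlation with $S'$ is
$$r=\frac{nK(\sqrt\rho)}{\mu\sqrt{n\mu^2+n(n-1)K(\rho)}}\longrightarrow\frac m\mu .$$
By symmetry and convexity, $S^V$ is a mixture of $X_0$ and $S'$. Put $r'=\sqrt{1-r^2}$ and choose $\chi_0$ as follows.

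- If $r\ge r'$, give $X_0$ the standard deviation $r\sigma'$. Then $X_0$ is orthogonal to $S'-X_0$, so $S^V=X_0$ and $\tau^V=r\sigma'/\mu$.
- If $r<r'$, give $X_0$ the standard deviation $\sigma'/(r+r')$. Its minimum-variance weight is then $(r+r')/(2r')\in(0,1)$, so $\tau^V\ge\sigma'/(2r'\mu)$.

The two bounds agree at $r=r'$, and in either case $\tau^V\ge(\kappa_q-o(1))\sigma'$. Together with $\mathrm{VaR}_t(S^V)\ge\tau^Vt^q$ and (29), this proves the lower bound for bounded $\omega$.

If $\omega\to\infty$, then for each fixed $\Lambda$ we eventually have $\Pi_q(N,t)\ge\Pi_q(\lfloor\Lambda t^q\rfloor,t)$. Apply the bounded case and let $\Lambda\to\infty$. $\square$

## Appendix D: Proof of Proposition 2

Fix a positive portfolio; in the first part of the proof, constants may depend on it. Put $A_k=\mathbb ES^{2k}/(2k)!$ and $B_k=c_{2k}/(2k)!$. The moment–cumulant recursion $kA_k=\sum_{j=1}^kjB_jA_{k-j}$ gives
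$$|B_k-A_k|\le\sum_{0<j<k}|B_j|A_{k-j}. \tag{30}$$

As in [Hashorva et al., 2015], write $S=|Z|^qS(Z/|Z|)$, a product of independent factors. By Stirling's formula,
$$\mathbb E|Z|^{2kq}/(2k)!\asymp a^kk^{a'}(k!)^{q-2}$$
for some $a>0$ and some real $a'$. Applying Hölder's inequality to the angular factor, we get
$$\frac{A_jA_{k-j}}{A_k}\le Cj^{|a'|}\binom kj^{2-q}\qquad(1\le j\le k/2).$$
The binomial coefficient is at least $2^j$ and tends to infinity with $k$. By dominated convergence, $\sum_{0<j<k}A_jA_{k-j}=o(A_k)$. Induction in (30) now gives $|B_k|\le CA_k$, and then $B_k\sim A_k$. Thus $c_{2k}\sim\mathbb ES^{2k}$.

The radial factor is the same for all portfolios in the market. By Lemma 1(a), the $L^{2k}$ norm of the angular factor tends to $\tau$. This proves the limit formula.

By Lemma 1, $\tau^V/\sigma^V\le1/\mu$ and
$$\sigma'/\tau'\le(m\ell'+\sigma'_\perp)/\tau'\le(m+o(1))N^{1-1/q}.$$
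This gives the upper bound on the supremum.

For the lower bound, use (13) with $n=N-1$ and $\rho=n^{-2/q}$, so that $\sigma'\ge mn^{1-1/q}$. For $|h|\le1$ and $y_j=\langle h,e^{(j)}\rangle$, inequality (4) gives
$$S'(h)\le|y_0|^q+(1+\delta)\sum_{i\ge1}|y_i|^q+C_\delta n^{1/q-1/2}.$$
Hence $\tau'\le1+o(1)$. Add an independent asset and let its scale tend to zero. Its minimum-variance weight tends to one, and so $\tau^V/\sigma^V\to1/\mu$.

For independent assets, $\sigma'/\tau'\le\mu\sqrt N$, with equality when all $N$ exposures are equal. Letting one scale tend to zero again makes $\tau^V/\sigma^V\to1/\mu$. The supremum in this case is therefore $\sqrt N$. $\square$
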